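# A short proof of asymptotic normality for spline estimates in quasi-likelihood models

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the rate of convergence and asymptotic normality theorems of Lu (2017) for B-spline estimation in the partially linear quasi-likelihood model. Both results follow from one inequality, obtained by testing the first-order condition of the estimator at points near the true parameter. No entropy calculation, preliminary consistency or concavity is used, and the variance function may be misspecified. As in the original argument, the covariates and the fitted linear predictor are bounded, the inverse link has a nonvanishing derivative, the information matrix is nonsingular, and the number of knots grows at a suitable power of the sample size. The errors need only have bounded conditional variance. For normality, a Lipschitz least favorable direction suffices, which is less than the original proof uses. Alternatively, the spline may undersmooth, provided its argument has a density bounded away from zero. An example shows that smoothness of this direction cannot be dropped in general.

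**Keywords** Asymptotic normality · B-spline · Contraction inequality · Quasi-likelihood model

## 1 Introduction

A quasi-likelihood (Wedderburn 1974) allows a regression model to be fitted from a mean function and a working variance alone. In the partially linear version of the model, one covariate acts through an unknown smooth function $\psi$ and the others through a vector $\boldsymbol\beta$. Lu (2017) replaced $\psi$ by a B-spline and studied the joint maximizer. His main theorem states that the estimate of $\boldsymbol\beta$ is asymptotically normal under a possibly incorrect working variance, and efficient under a correct one.

Kernel and penalized estimates for this model were analyzed by Severini and Staniswalis (1994) and Mammen and van de Geer (1997). For splines and other sieves, the proofs known to us are mostly of two kinds. The first relies on concavity of the criterion (Stone 1986; Huang 2001; Wang et al. 2011; Lee et al. 2025), which a general pair of link and variance functions does not provide. The second relies on entropy bounds (Shen 1997; Cheng et al. 2014; Lu 2017). Lu, for instance, bounds bracketing integrals in the Bernstein norm, proves consistency, applies a rate theorem of van der Vaart and Wellner (1996), and then verifies the six conditions of a theorem of Wellner and Zhang (2007).

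In this paper these stages are replaced by one inequality. The quasi-likelihood cannot increase to first order when the estimator is moved toward a spline parameter near the truth. Moving toward the spline approximation of the truth gives the rate of convergence. Moving toward two points on either side of it, along the least favorable direction, gives the linear expansion. The only uniform bound required is proved in full by symmetrization and completing a square. Apart from textbook probability, the proofs of the two theorems quote only Jackson's theorem for splines.

The ingredients have earlier sources. The uniform bound is a variant of the offset Rademacher bound of Liang et al. (2015). Its contraction step is the argument of Ledoux and Talagrand (1991), with an additive term as in Meir and Zhang (2003). Loh and Wainwright (2015) and Elsener and van de Geer (2018) derived rates for stationary points of nonconvex criteria from first-order inequalities. Perturbation along the least favorable direction is standard (Shen 1997), and Ballarin et al. (2026, Appendix E) apply it, once a rate is known, to estimators on the boundary of a sieve. The bias bound by a product of two approximation errors goes back to Donald and Newey (1994). What we have not seen elsewhere is the choice of test points that makes one inequality deliver both the rate and the expansion.

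Section 2 defines the model and the estimator. Section 3 states the results and compares their assumptions with those of Lu (2017). Section 4 contains an example, and Sect. 5 contains the proofs.

## 2 Spline quasi-likelihood estimation

### 2.1 Models

We observe $n$ independent copies $\mathbf v_i=(\mathbf w_i,y_i)$ of $\mathbf v=(\mathbf w,y)$, where $\mathbf w=(\mathbf x,z)$ takes values in $\mathcal W=\mathcal X\times[a,b]$ and $\mathcal X\subset\mathbb R^d$. For $\boldsymbol\tau=(\boldsymbol\beta,\psi)$, call $\theta_{\boldsymbol\tau}(\mathbf w)=\mathbf x^{\mathsf T}\boldsymbol\beta+\psi(z)$ the index. The model is

$$y=F(\theta_0)+\varepsilon,\qquad E(\varepsilon|\mathbf w)=0,\tag{1}$$

where $F$ is known and $\theta_0$ is the index of the true value $\boldsymbol\tau_0=(\boldsymbol\beta_0,\psi_0)$. With working variance $\sigma^2V$, the quasi-likelihood is

$$Q(\boldsymbol\tau)=\sum_{i=1}^n\int_{y_i}^{F(\theta_{\boldsymbol\tau}(\mathbf w_i))}\frac{y_i-s}{\sigma^2V(s)}\,ds.$$

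Put $f=F'$. The derivative of a summand with respect to its index $t$ is

$$\rho(y,t)=\{y-F(t)\}g(t),\qquad g(t)=\frac{f(t)}{\sigma^2V(F(t))}.\tag{2}$$

Let $\mathcal S_n$ be the space of splines of fixed order $l$ on $[a,b]$ with nonrandom knots, and let $B_1,\dots,B_{q_n}$ be its B-spline basis.

We write $\mathbb P_n$ for the sample average, $P$ for expectation over a new observation with the sample held fixed, and $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$. The Euclidean, $L_2(P)$ and supremum norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For parameters, $\|\boldsymbol\tau\|_2^2=\|\boldsymbol\beta\|^2+\|\psi\|_2^2$ and $\|\boldsymbol\tau\|_\infty=\|\boldsymbol\beta\|+\|\psi\|_\infty$.

### 2.2 Definition of the estimates

As in condition C5 of Lu (2017), the index is confined to a compact set $\mathcal M$, which we take to be an interval. Nothing is assumed about $F$ outside $\mathcal M$ or about $V$ outside $F(\mathcal M)$. Define

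$$\mathcal C_n=\{\boldsymbol\tau\in\mathbb R^d\times\mathcal S_n:\theta_{\boldsymbol\tau}(\mathcal W)\subset\mathcal M\},\qquad 
\mathcal N_n=\{\boldsymbol\tau\in\mathbb R^d\times\mathcal S_n:\|\boldsymbol\tau-\boldsymbol\tau_0\|_\infty\le\eta\}.$$

Here $\eta>0$ is fixed and so small that $\mathcal N_n\subset\mathcal C_n$ for all $n$, which is possible under A3 below.

Throughout, $\hat{\boldsymbol\tau}=(\hat{\boldsymbol\beta},\hat\psi)$ is any estimator that, with probability tending to one, belongs to $\mathcal C_n$ and satisfies

$$\mathbb P_n[\rho(y,\hat\theta)(\theta_{\boldsymbol\tau}-\hat\theta)]\le0\quad\text{for all }\boldsymbol\tau\in\mathcal N_n,\tag{3}$$

where $\hat\theta=\theta_{\hat{\boldsymbol\tau}}$.

**Remark 1** The left side of (3) is the derivative of $Q/n$ at $\hat{\boldsymbol\tau}$ in the direction of $\boldsymbol\tau$. It vanishes at every root of the quasi-score equations in $\mathcal C_n$, and Lu's proof treats his estimator as such a root. Inequality (3) also holds for a maximizer of $Q$ over any convex set between $\mathcal N_n$ and $\mathcal C_n$, even when the maximizer lies on the boundary. Unconstrained maximizers of a concave $Q$ are discussed in Remark 5.

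## 3 Asymptotic properties of the estimators

### 3.1 Assumptions

- **A1.** For some $0<\nu<1/2$, the largest knot spacing is $O(n^{-\nu})$ and $q_n=O(n^\nu)$. The ratio of the largest to the smallest spacing is bounded.
- **A2.** For some integer $r\ge1$, $\psi_0$ has a Lipschitz derivative of order $r$.
- **A3.** The set $\mathcal X$ is bounded, and the closure of $\theta_0(\mathcal W)$ lies in the interior of $\mathcal M$.
- **A4.** On $\mathcal M$, $f$ is Lipschitz and has no zero. On $F(\mathcal M)$, $V$ is Lipschitz and positive.
- **A5.** The conditional variance $\Sigma_0=E(\varepsilon^2|\mathbf w)$ is bounded.

**Remark 2** Condition A1 is Lu's C1 with the bound on $q_n$ from his Theorem 2. Conditions A2 and A3 follow from his C2 and C5. In particular, those conditions bound $|\mathbf x^{\mathsf T}(\boldsymbol\beta-\boldsymbol\beta_0)|$ for all $\boldsymbol\beta$ in a ball around $\boldsymbol\beta_0$, so they force $\mathbf x$ to be bounded. The Lipschitz properties in A4 follow from C6, and A5 is weaker than the exponential moment condition C7. Lu does not list the requirements that $\mathcal M$ be an interval and that $f$ not vanish on it, but he uses them in the mean value argument for the lower bound in his Lemma 2.

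### 3.2 Score and information

Let $\rho_0=\rho(y,\theta_0)=\varepsilon g(\theta_0)$ and $\omega=f(\theta_0)g(\theta_0)$. By A4, $\omega$ lies between two positive constants. Define

$$\mathbf h^*(z)=\frac{E(\omega\mathbf x|z)}{E(\omega|z)},\qquad \tilde{\mathbf x}=\mathbf x-\mathbf h^*(z),\qquad m^*=\rho_0\tilde{\mathbf x},$$

$$\mathbf A_0=P(\omega\tilde{\mathbf x}\tilde{\mathbf x}^{\mathsf T}),\qquad \mathbf B_0=P(m^*m^{*\mathsf T}).$$

The function $\mathbf h^*$ is bounded, and $P[\omega\tilde{\mathbf x}\chi(z)]=0$ for every bounded $\chi$. Hence, whenever $\psi$ is bounded,

$$P[\omega\tilde{\mathbf x}(\theta_{\boldsymbol\tau}-\theta_0)]=\mathbf A_0(\boldsymbol\beta-\boldsymbol\beta_0).\tag{4}$$

This $\mathbf h^*$ is the direction derived in Sect. 6.7 of Lu (2017); the formula in his Sect. 3.3 lacks a square on $f(\theta_0)$. His matrix $-P[\partial_t\rho(y,\theta_0)\tilde{\mathbf x}\mathbf x^{\mathsf T}]$ equals our $\mathbf A_0$, because $E[\partial_t\rho(y,\theta_0)|\mathbf w]=-\omega$.

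### 3.3 Asymptotic results

Put

$$\alpha=\min(r+1,l),\qquad \delta_n=n^{-\alpha\nu}+n^{-(1-\nu)/2}.$$

The following condition is assumed only where it is named.

- **D.** The variable $z$ has a Lebesgue density bounded away from zero on $[a,b]$.

**Theorem 1** (Rate of convergence and uniform consistency) *Assume A1–A5, and let $\mathbf A_0$ be nonsingular. Then $\|\hat{\boldsymbol\tau}-\boldsymbol\tau_0\|_2=O_p(\delta_n)$. If D holds as well, then $\|\hat\psi-\psi_0\|_\infty=o_p(1)$.*

**Theorem 2** (Asymptotic normality) *Assume A1–A5, let $\mathbf A_0$ be nonsingular, and suppose that one of the following holds.*

*(a) For some integer $1\le p\le\alpha$, $\mathbf h^*$ has a Lipschitz derivative of order $p-1$, and $\nu>1/(2\alpha+2p)$.*

*(b) Condition D holds, and $1/(2\alpha)\le\nu<1/3$.*

*Then*

$$n^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)=\mathbf A_0^{-1}\mathbb G_nm^*+o_p(1)\to N(0,\mathbf A_0^{-1}\mathbf B_0\mathbf A_0^{-1})\tag{5}$$

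*in distribution. If $\Sigma_0=\sigma^2V(F(\theta_0))$, then $\mathbf A_0=\mathbf B_0$ and $m^*=\tilde{\mathbf x}f(\theta_0)\Sigma_0^{-1}\varepsilon$, which is the efficient score $\ell^*_{\boldsymbol\beta}$ of Lu (2017). The limit is then $N(0,\mathbf B_0^{-1})$.*

**Remark 3** Lu works with $r\ge3$ and $1/(2r+2)<\nu<1/(2r)$. He uses a spline approximation error of order $n^{-r\nu}$, which requires $l\ge r$, so that $\alpha\ge r$. Theorem 1 then gives the rate $n^{-\min(r\nu,(1-\nu)/2)}$ of his Theorem 2, and $n^{-r/(2r+1)}$ at $\nu=1/(2r+1)$.

That theorem also needs the two other hypotheses of Theorem 1. His conditions permit $\mathbf x\equiv1$, for which $\mathbf A_0=0$ and $\boldsymbol\beta_0$ is not identified. Without D, the first knot interval may contain no data with probability tending to one, and the coefficient of $B_1$ then does not enter $Q$.

**Remark 4** Lu's main result, his Theorem 3, is contained in Theorem 2(a). His Remark 6 declares smoothness of the least favorable direction to be required, and his Sect. 6.7 approximates $\mathbf h^*$ to order $n^{-r\nu}$, which corresponds to $p=r$. In our theorem $p=1$, that is, a Lipschitz $\mathbf h^*$, already covers his whole range of $\nu$.

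If $l\ge r+1$, as for cubic splines with $r=3$, part (b) covers the same range under D with no smoothness of $\mathbf h^*$. We make no claim of normality when neither (a) nor (b) holds.

**Remark 5** The bounds in the proof of Theorem 1 hold simultaneously for all solutions of (3) in $\mathcal C_n$. Under its hypotheses, including D, all these solutions therefore lie in the interior of $\mathcal C_n$ with probability tending to one. There is at least one, since $\mathcal C_n$ is convex, compact by (4), and nonempty for large $n$. Thus the maximizer over $\mathcal C_n$ solves the quasi-score equations.

If $Q$ is concave on $\mathbb R^d\times\mathcal S_n$, this point is an unconstrained maximizer. The unconstrained maximizers form a convex set, and none lies on the boundary of $\mathcal C_n$, since it would solve (3). So they all belong to $\mathcal C_n$ and are estimators in the sense of Sect. 2.2.

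## 4 An example

Smoothness of $\mathbf h^*$ is not among Lu's numbered conditions C1–C8. The following example shows that it cannot simply be omitted from his theorem.

Take $d=1$, $F(t)=t$, $\sigma^2V=1$, $\mathcal M=[-1,2]$, $\beta_0=0$ and $\psi_0(z)=z^4$. Let $z$ be uniform on $[0,1]$. Let $\varepsilon$ and $\varepsilon'$ be independent symmetric signs, independent of $z$, and put $x=h(z)+\varepsilon'$ for a continuous function $h$. Use cubic splines on $N=\lceil n^{1/9}\rceil$ equal subintervals.

Then A1–A5, D and Lu's C1–C8 hold with $r=4$ and $\nu=1/(2r+1)=1/9$. Moreover $\omega=1$, $h^*=h$ and $A_0=1$. By Remark 5, $\hat\beta$ may be taken to be the least-squares estimate.

**Proposition 1** *For some continuous $h$, the sequence $n^{1/2}(\hat\beta-\beta_0)$ is not bounded in probability.*

## 5 Proofs of asymptotic results

### 5.1 Notations and technical lemmas

Positive constants that do not depend on $n$ are denoted by $c$ and $C$. We work on the event that $\hat{\boldsymbol\tau}\in\mathcal C_n$ satisfies (3).

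Two facts about splines are needed. The first is Jackson's theorem (de Boor 2001, Chap. XII). If $\chi$ has a Lipschitz derivative of order $p-1$ on $[a,b]$, with $1\le p\le l$, then its uniform distance from $\mathcal S_n$ is at most a constant times the $p$th power of the largest knot spacing. Under A1,

$$\inf_{s\in\mathcal S_n}\|\chi-s\|_\infty=O(n^{-p\nu}).\tag{6}$$

Second, A1 implies that every knot interval has length at least $cn^{-\nu}$. All norms on the polynomials of degree less than $l$ are equivalent, so rescaling each interval gives, under D,

$$\|s\|_\infty\le Cn^{\nu/2}\|s\|_2,\qquad s\in\mathcal S_n.\tag{7}$$

Put $\hat u=\hat\theta-\theta_0$. For a bounded function $e$ of $\mathbf w$, define

$$R_n(e)=\mathbb P_n(\rho_0e)-P(\omega\hat ue).$$

The map $R_n$ is linear, and we apply it to vectors componentwise. For nonrandom $e$, the variable $\rho_0e$ has mean zero, so A5 gives

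$$E[\mathbb P_n(\rho_0e)]^2\le C\|e\|_2^2/n.\tag{8}$$

**Lemma 1** *Let $\mathcal U$ be a uniformly bounded set of functions of $\mathbf w$ that contains $0$ and spans a space of dimension at most $k$. Let $\varphi_u$, $u\in\mathcal U$, be functions of $\mathbf v$ such that $\varphi_0=0$ and*

$$|\varphi_u(\mathbf v)-\varphi_{u'}(\mathbf v)|\le K(\mathbf v)|u(\mathbf w)-u'(\mathbf w)|,\qquad E(K^2|\mathbf w)\le\kappa.$$

*Then, for every $\lambda>0$,*

$$E\sup_{u\in\mathcal U}\{(\mathbb P_n-P)\varphi_u-\lambda\|u\|_2^2\}\le\frac{\kappa k}{\lambda n}.$$

**Lemma 2** *Under A3–A5, there are constants $0<\eta_1\le\eta$ and $c,C>0$ with the following property. Let $\boldsymbol\tau\in\mathbb R^d\times\mathcal S_n$ be nonrandom with $\|\boldsymbol\tau-\boldsymbol\tau_0\|_\infty\le\eta_1$, and put $e=\theta_{\boldsymbol\tau}-\theta_0$. Then*

$$R_n(e)+c\|\hat u\|_2^2\le Z_n,\tag{9}$$

*where $Z_n\ge0$ depends on $\boldsymbol\tau$ but not on the choice of $\hat{\boldsymbol\tau}$, and $EZ_n\le Cq_n/n$.*

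**Remark 6** Lemma 1 is used only to prove Lemma 2. In (9), the quadratic term yields Theorem 1 and the linear term yields Theorem 2. The latter is possible because $\eta_1$ does not shrink with $n$.

### 5.2 Proof of Lemma 1

The set $\mathcal U$ is separable in the supremum norm and the expressions below are continuous in $u$, so we may take $\mathcal U$ to be countable. Let $\mathbf v_i'$ be an independent copy of the sample, and let $\xi_i$ be independent symmetric signs. By Jensen's inequality and the symmetry of $\varphi_u(\mathbf v_i)-\varphi_u(\mathbf v_i')$, the expectation in the lemma is at most

$$E\sup_u\Big\{\frac1n\sum_i\xi_i[\varphi_u(\mathbf v_i)-\varphi_u(\mathbf v_i')]-\lambda\|u\|_2^2\Big\}
\le E\sup_u\Big\{\frac2n\sum_i\xi_i\varphi_u(\mathbf v_i)-\lambda\|u\|_2^2\Big\}.$$

Let $T,G,H$ be bounded real functions on $\mathcal U$ with $|G(u)-G(u')|\le|H(u)-H(u')|$ for all $u,u'$. Then

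$$\begin{aligned}
\sup(T+G)+\sup(T-G)&=\sup_{u,u'}\{T(u)+T(u')+G(u)-G(u')\}\\
&\le\sup_{u,u'}\{T(u)+T(u')+|H(u)-H(u')|\}\\
&=\sup(T+H)+\sup(T-H),
\end{aligned}$$

where the last equality holds because $u$ and $u'$ can be interchanged. Apply this conditionally on the data and on all signs except $\xi_i$. It shows that replacing $\varphi_u(\mathbf v_i)$ by $K(\mathbf v_i)u(\mathbf w_i)$ does not decrease the expected supremum. Make this replacement for $i=1,\dots,n$ in turn.

Now let $\mathbf b$ be a vector of at most $k$ functions that form an orthonormal basis of the span of $\mathcal U$ in $L_2(P)$. Each $u$ equals some $\boldsymbol\gamma^{\mathsf T}\mathbf b$ almost surely, with $\|u\|_2=\|\boldsymbol\gamma\|$. Put $\mathbf S=n^{-1}\sum_i\xi_iK(\mathbf v_i)\mathbf b(\mathbf w_i)$. The expected supremum is at most

$$E\sup_{\boldsymbol\gamma}\{2\boldsymbol\gamma^{\mathsf T}\mathbf S-\lambda\|\boldsymbol\gamma\|^2\}
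=\frac{E\|\mathbf S\|^2}{\lambda}=\frac{P(K^2\|\mathbf b\|^2)}{\lambda n}\le\frac{\kappa k}{\lambda n}.\qquad\square$$

### 5.3 Proof of Lemma 2

Let $\mathcal U$ consist of $0$ and the functions $\theta_{\boldsymbol\tau'}-\theta_0$ with $\boldsymbol\tau'\in\mathcal C_n$. It is uniformly bounded and lies in the span of $x_1,\dots,x_d,B_1,\dots,B_{q_n},\psi_0$. For $u\in\mathcal U$, put

$$\varphi_u=\rho(y,\theta_0+u)(u-e)+\rho_0e.$$

Then $\varphi_0=0$, and (3) states that

$$\mathbb P_n(\rho_0e)\le\mathbb P_n\varphi_{\hat u}.\tag{10}$$

We first bound the mean of $\varphi_u$. By (1) and (2),

$$E[\rho(y,\theta_0+u)|\mathbf w]=-\omega_uu,\qquad\omega_u=g(\theta_0+u)\int_0^1f(\theta_0+tu)\,dt.$$

By A4, the functions $f$ and $g$ are Lipschitz on $\mathcal M$, bounded away from zero, and of the same constant sign. Hence $\omega_u\ge c_0$ and $|\omega_u-\omega|\le C_0|u|$ for some positive constants $c_0$ and $C_0$. Since $\mathbf x$ is bounded, we can fix $\eta_1\le\eta$ so that $\|\boldsymbol\tau-\boldsymbol\tau_0\|_\infty\le\eta_1$ implies $C_0\|e\|_\infty\le c_0/2$. Then

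$$P\varphi_u=-P(\omega_uu^2)+P[(\omega_u-\omega)ue]+P(\omega ue)\le-\frac{c_0}2\|u\|_2^2+P(\omega ue).\tag{11}$$

Next, $\rho(y,\cdot)$ and its Lipschitz constant on $\mathcal M$ are both bounded by $C(1+|\varepsilon|)$, and $u-e$ is uniformly bounded. By A5, Lemma 1 applies with $K=C(1+|\varepsilon|)$ and $k=d+q_n+1$. Thus

$$Z_n=\sup_{u\in\mathcal U}\Big\{(\mathbb P_n-P)\varphi_u-\frac{c_0}4\|u\|_2^2\Big\}$$

satisfies $EZ_n\le Cq_n/n$. It is nonnegative because $0\in\mathcal U$. From (10) and (11),

$$\mathbb P_n(\rho_0e)\le P\varphi_{\hat u}+\frac{c_0}4\|\hat u\|_2^2+Z_n\le P(\omega\hat ue)-\frac{c_0}4\|\hat u\|_2^2+Z_n,$$

which is (9). $\square$

### 5.4 Proof of rate of convergence

By A2 and (6), there are $\psi_n\in\mathcal S_n$ such that $e_n=\psi_n-\psi_0$ satisfies $\|e_n\|_\infty=O(n^{-\alpha\nu})$. By (8) and the Cauchy–Schwarz inequality,

$$|R_n(e_n)|\le O_p(\delta_n^2)+C\delta_n\|\hat u\|_2.$$

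Apply Lemma 2 at $\boldsymbol\tau=(\boldsymbol\beta_0,\psi_n)$. Since $q_n/n=O(\delta_n^2)$, it gives $c\|\hat u\|_2^2\le O_p(\delta_n^2)+C\delta_n\|\hat u\|_2$. Therefore

$$\|\hat u\|_2=O_p(\delta_n),\qquad R_n(e_n)=O_p(\delta_n^2).\tag{12}$$

By (4), $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le C\|\hat u\|_2$. Since $\hat\psi-\psi_0=\hat u-\mathbf x^{\mathsf T}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)$, we also have $\|\hat\psi-\psi_0\|_2\le C\|\hat u\|_2$. This proves the rate.

Under D, applying (7) to $\hat\psi-\psi_n$ gives $\|\hat\psi-\psi_0\|_\infty=O_p(n^{\nu/2}\delta_n)$. This is $o_p(1)$ because $\alpha\ge1$ and $\nu<1/2$. $\square$

### 5.5 Proof of asymptotic normality

Let $\mathbf h_n\in\mathcal S_n^d$ be nonrandom, to be chosen below. Put

$$\boldsymbol\zeta_n=\mathbf h^*-\mathbf h_n,\qquad H_n=1+\|\mathbf h_n\|_\infty,\qquad t_n=\frac{\eta_1}{2H_n}.$$

Let $\mathbf 1_j$ be the $j$th unit vector of $\mathbb R^d$. For large $n$, Lemma 2 applies at the two points $(\boldsymbol\beta_0\pm t_n\mathbf 1_j,\ \psi_n\mp t_nh_{n,j})$. At these points $e=e_n\pm t_n(x_j-h_{n,j})$, so (9) gives

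$$R_n(e_n)+t_n|R_n(x_j-h_{n,j})|\le O_p(\delta_n^2).$$

By (12), it follows that $R_n(\mathbf x-\mathbf h_n)=O_p(H_n\delta_n^2)$.

Write $\mathbf x-\mathbf h_n=\tilde{\mathbf x}+\boldsymbol\zeta_n$. By (4), $R_n(\tilde{\mathbf x})=\mathbb P_nm^*-\mathbf A_0(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)$. Applying (8) to $\boldsymbol\zeta_n$, we obtain

$$\mathbf A_0(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)=\mathbb P_nm^*-P(\omega\hat u\boldsymbol\zeta_n)+O_p\big(H_n\delta_n^2+n^{-1/2}\|\boldsymbol\zeta_n\|_2\big).\tag{13}$$

*Case (a).* By (6), we can choose $\mathbf h_n$ with $\|\boldsymbol\zeta_n\|_\infty=O(n^{-p\nu})$, and then $H_n=O(1)$. By (12), the last two terms of (13) are $O_p(\delta_n^2+\delta_nn^{-p\nu})$. This is $o_p(n^{-1/2})$, because each of the exponents

$$2\alpha\nu,\qquad 1-\nu,\qquad(\alpha+p)\nu,\qquad(1-\nu)/2+p\nu$$

exceeds $1/2$.

*Case (b).* Let $\mathbf h_n$ be the componentwise projection of $\mathbf h^*$ on $\mathcal S_n$ for the inner product $P(\omega\chi_1\chi_2)$. Then $\|\mathbf h_n\|_2\le C$, so $H_n=O(n^{\nu/2})$ by (7). Lipschitz functions are dense in $L_2$ of the law of $z$, so (6) implies $\|\boldsymbol\zeta_n\|_2\to0$.

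Since $\boldsymbol\zeta_n$ is orthogonal to $\hat\psi-\psi_n\in\mathcal S_n$,

$$P(\omega\hat u\boldsymbol\zeta_n)=P(\omega\boldsymbol\zeta_n\mathbf x^{\mathsf T})(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)+P(\omega\boldsymbol\zeta_ne_n).$$

Thus, under D and for any $\nu$ allowed by A1, (13) becomes

$$\{\mathbf A_0+o(1)\}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)=\mathbb P_nm^*-P(\omega\boldsymbol\zeta_ne_n)+O_p(n^{\nu/2}\delta_n^2)+o_p(n^{-1/2}).\tag{14}$$

For $1/(2\alpha)\le\nu<1/3$, we have $P(\omega\boldsymbol\zeta_ne_n)=o(n^{-\alpha\nu})=o(n^{-1/2})$ and $n^{\nu/2}\delta_n^2=O(n^{3\nu/2-1})=o(n^{-1/2})$.

The vector $m^*$ has mean zero and finite variance. In both cases, (5) therefore follows from the central limit theorem. If $\Sigma_0=\sigma^2V(F(\theta_0))$, then $g(\theta_0)=f(\theta_0)/\Sigma_0$ and $E(\rho_0^2|\mathbf w)=\omega$. This gives the stated form of $m^*$ and $\mathbf B_0=\mathbf A_0$. $\square$

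### 5.6 Proof of Proposition 1

Let $\Pi_n$ be the orthogonal projection of $L_2[0,1]$ on $\mathcal S_n$, and put $D_n=\psi_0-\Pi_n\psi_0$. In (14) we have $\zeta_n=h-\Pi_nh$, so

$$-P(\omega\zeta_ne_n)=\int_0^1\zeta_n\psi_0\,dz=\int_0^1hD_n\,dz.$$

Also $n^{\nu/2}\delta_n^2=O(n^{-5/6})$. Hence, for each continuous $h$,

$$\{1+o(1)\}n^{1/2}(\hat\beta-\beta_0)=n^{1/2}\int_0^1hD_n\,dz+O_p(1).$$

On each of the $N$ knot intervals, $D_n$ is a monic quartic. By rescaling, the integral of $|D_n|$ over that interval is at least $cN^{-5}$. The linear functional $h\mapsto n^{1/2}\int_0^1hD_n\,dz$ on $C[0,1]$ therefore has norm

$$n^{1/2}\int_0^1|D_n|\,dz\ge cn^{1/2}N^{-4}\to\infty.$$

By the Banach–Steinhaus theorem, these functionals are unbounded at some $h\in C[0,1]$. $\square$
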